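# Sliced Inverse Regression Without the Linearity Condition: Bias Bounds for Log-Concave Designs and Most Index Spaces

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression (SIR) rests on a theorem of Li (1991): if the regression of the predictor on the $K$ indices of the model is linear, then the standardized inverse regression curve stays in the index space. In this article we ask how far the curve can leave that space when linearity is not assumed. The departure is measured by the largest variance of the curve in a direction orthogonal to the index space, maximized over all link functions. For every $p$-dimensional log-concave design, we show that its average over $K$-dimensional index spaces is at most $C(K+\log^4p)/p$. The density may be discontinuous, and $C$ is an absolute constant by the recent Kannan–Lovász–Simonovits theorem. An example shows that the order is optimal for $\log^4p\le K\le p/2$. Thus Li's conclusion holds approximately for most index spaces whenever $K=o(p)$, whereas earlier results, under different assumptions, reach $K=o(\log p)$. For designs with a Poincaré inequality and a negative log density that is convex after adding a quadratic, we obtain the bound $C(K/p+p^{-c})$, with constants depending on these two assumptions.

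KEY WORDS: Dimension reduction; Linearity condition; Log-concave distribution; Random projection; Stein kernel.

## 1. INTRODUCTION

A regression with many explanatory variables becomes manageable when the response depends on them through a smaller number of linear combinations. Li (1991) expressed this by the model

$$y=f(\beta_1x,\ldots,\beta_Kx,\epsilon),\tag{1.1}$$

where $x$ is a $p$-vector, the $\beta_k$ are linearly independent row vectors, $\epsilon$ is independent of $x$, and the link $f$ is arbitrary. The span of the $\beta_k$ is the effective dimension reduction (e.d.r.) space.

Li's main theorem says that, after $x$ is standardized, the curve $E(x\mid y)$ lies in this space. SIR then recovers e.d.r. directions as principal components of the curve. The theorem requires $E(x\mid\beta_1x,\ldots,\beta_Kx)$ to be linear. This linearity condition holds for elliptical designs, but it generally fails for a uniform distribution on a cube or a simplex, or for independent exponential variables. In his Remark 3.3, Li proposed quantifying how far the curve moves when the condition is violated.

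We answer this question for log-concave designs and most e.d.r. spaces. Section 2 defines the leakage of the curve out of the e.d.r. space and discusses earlier work. Section 3 bounds its average by a multiple of $(K+\log^4p)/p$, uniformly over links. Section 4 shows that the term $K/p$ is necessary. Section 5 describes the method, and the Appendix contains the proofs.

*Remark 1.1.* Our statements concern the population quantities that SIR estimates. Sampling error is a separate matter and is not studied here.

## 2. A MEASURE OF LEAKAGE

Let $z=\Sigma_{xx}^{-1/2}(x-Ex)$. Let $P$ be the orthogonal projection onto the standardized e.d.r. space, spanned by the vectors $\Sigma_{xx}^{1/2}\beta_k'$, and put $Q=I-P$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The *leakage* is

$$\Delta(P)=\sup_{|u|=1,\;Pu=0}\operatorname{var}[E(u'z\mid Pz)]=\|\operatorname{cov}[E(Qz\mid Pz)]\|.$$

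It lies between 0 and 1 and does not involve the link.

*Proposition 2.1.* Under (1.1), put $V=\operatorname{cov}[E(z\mid y)]$.

(a) $\|QVQ\|\le\Delta(P)$ for every link, with equality for some link.

(b) $\Delta(P)=0$ if and only if the linearity condition holds.

(c) If $\eta$ is a unit eigenvector of $V$ with eigenvalue $\lambda>0$, then $|P\eta|^2\ge1-\Delta(P)/\lambda$.

For (a), use $E(u'z\mid y)=E[E(u'z\mid Pz)\mid y]$. Equality holds for $y=E(u'z\mid Pz)$ with $u$ attaining the supremum. Part (b) holds because the best linear predictor of $z$ from $Pz$ is $Pz$. Part (c) follows from (a) and $V\succeq\lambda\eta\eta'$.

Li's theorem is therefore the case $\Delta(P)=0$. The quantity $|P\eta|^2$ is his criterion $R^2$, the squared multiple correlation between $\eta'z$ and the true indices. A slice label is itself a response of the form (1.1), so the proposition applies to every slicing of $y$.

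We turn to earlier work. For $K=1$, Duan and Li (1991a,b) bounded the bias of least squares and of slicing regression by a measure of this kind. The question is why the measure should be small. Following Diaconis and Freedman (1984), Hall and Li (1993) showed that regressions on most one-dimensional projections of a high-dimensional vector are nearly linear. Leeb (2013) extended this to conditional variances. Reeves (2017) gave quantitative normal approximations for the projections themselves.

The closest result known to us is that of Steinberger and Leeb (2018). Under moment conditions on Gram matrices and bounds on marginal densities, they showed that $|E(z\mid Pz)-Pz|$ is small in probability for most $P$. Their bounds tend to zero when $K=o(\log p)$. Their assumptions allow polynomial tails and are not comparable with ours. Their Euclidean error adds up the nonlinearity over all $p-K$ directions, while Proposition 2.1 shows that SIR needs only the worst single direction. This distinction is essential for large $K$ (see Remark 4.1).

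## 3. THE INVERSE REGRESSION CURVE WITHOUT LINEARITY

A random vector $z$ has *Poincaré constant at most* $\kappa$ if $\operatorname{var}F(z)\le\kappa E|\nabla F(z)|^2$ for all locally Lipschitz $F$ with $EF(z)^2<\infty$. We replace the linearity condition by the following.

*Condition 3.1.* The standardized predictor $z$ has Poincaré constant at most $\kappa$. It has a density $e^{-U}$, where $U$ may take the value $+\infty$, and $U(v)+\omega|v|^2/2$ is convex in $v$ for some $\omega\ge0$.

The case $\omega=0$ is log-concavity. No differentiability and no upper bound on curvature is assumed. Below, $\mathbb E$ denotes the average over a uniformly distributed projection $P$ of rank $K$, where $1\le K<p$.

*Theorem 3.1.* Under Condition 3.1 there are constants $C,c>0$, depending only on $\kappa$ and $\omega$, such that

$$\mathbb E\,\Delta(P)\le C\left(\frac Kp+p^{-c}\right).\tag{3.1}$$

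If $\omega=0$, then

$$\mathbb E\,\Delta(P)\le C\,\frac{K+\log^4p}{p}.\tag{3.2}$$

Bizeul, Klartag, and Lehec (2026, Theorem 1.1) proved the Kannan–Lovász–Simonovits conjecture: every standardized log-concave vector has Poincaré constant at most an absolute constant (see also Balasubramanian and Kasiviswanathan 2026). We use this only to remove $\kappa$ from the next statement. It follows from (3.2), Markov's inequality, and Proposition 2.1.

*Corollary 3.1.* There is an absolute constant $C$ with the following property. Let $x$ have any log-concave density on $\mathbf R^p$, let $0<\delta<1$, and put $\Delta_*=C(K+\log^4p)/(\delta p)$. For all standardized e.d.r. spaces outside a set of uniform measure at most $\delta$, and simultaneously for all links and all slicings:

(a) $\operatorname{var}[u'E(z\mid y)]\le\Delta_*$ for every unit vector $u$ orthogonal to the standardized e.d.r. space;

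(b) every population SIR direction with eigenvalue $\lambda>0$ has $R^2\ge1-\Delta_*/\lambda$.

*Remark 3.1.* The link may be discontinuous and noiseless, and it may be chosen after $P$. Part (b) needs no eigenvalue gap. It says that directions with appreciable eigenvalues lie close to the e.d.r. space. It does not say that SIR finds the whole space.

*Remark 3.2.* An exceptional set is unavoidable. Let $z$ have independent centered standard exponential coordinates, and let $P$ project onto $(1,-1,0,\ldots,0)'$. Then $E(z_1+z_2\mid z_1-z_2)=|z_1-z_2|-1$, so $\Delta(P)=1/2$ for every $p\ge2$.

*Remark 3.3.* The bounds extend to heavy-tailed scale mixtures $Sz$, where $z$ satisfies Condition 3.1, $S$ is a scalar independent of $z$, and $ES^2=1$. Conditioning first on $(S,Pz)$ shows that the leakage of $Sz$ is at most that of $z$.

## 4. SHARPNESS

*Theorem 4.1.* Let $z$ have independent centered standard exponential coordinates, and let $y=|Pz|^2$. Then

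$$\mathbb E\,\Delta(P)\ \ge\ \mathbb E\,\|Q\operatorname{cov}[E(z\mid y)]Q\|\ \ge\ \frac{(K+2)(p-K)}{2(p+2)(p+4)}.$$

For $K\le p/2$ the right side is at least $K/(24p)$. Hence the supremum of $\mathbb E\Delta(P)$ over log-concave designs has exact order $K/p$ when $\log^4p\le K\le p/2$. Among sequences with $K\le p/2$, it tends to zero if and only if $K=o(p)$. We have not determined whether the logarithmic term in (3.2) can be removed.

*Remark 4.1.* For the same design, $\mathbb EE|E(z\mid Pz)-Pz|^2$ is at least $K$ times the lower bound in Theorem 4.1 (see A.7). Thus, for $\sqrt p\le K\le p/2$, the linearity condition does not hold even approximately in this mean squared sense. Yet the leakage still tends to zero as long as $K=o(p)$.

## 5. REVEALING ONE INDEX AT A TIME

The proof of Theorem 3.1 reveals the $K$ indices successively and follows the resulting martingale. Reeves and Pfister (2016) used this device for random linear measurements, and it belongs to the localization schemes of Chen and Eldan (2022). Three difficulties arise.

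First, the conditional distributions must remain well behaved. We ensure this by also revealing a noisy copy of $z$, as in the stochastic localization of Eldan (2013). The noisy copy carries far more information than we can afford, and we cancel its effect exactly by inverting a Gibbs sampling operator. The contraction of that operator is known (Chen, Chewi, Salim, and Wibisono 2022; Klartag and Ordentlich 2025).

Second, each step must be analyzed without smoothness of the density. We use the Stein kernels of Courtade, Fathi, and Pananjady (2019), iterated in the manner of Fathi (2021). Smoothness of a single random projection comes from the two-copy calculation used by Diaconis and Freedman (1984) and Hall and Li (1993).

Third, the worst direction $u$ depends on $P$. To obtain a bound uniform in $u$, we expand the conditional covariances in a second martingale. The main fluctuation is then a sum of orthogonal terms indexed by pairs of indices.

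## APPENDIX

**A.1. Notation and standard facts.** We write $a\lesssim b$ for $a\le Cb$. Constants depend only on $\kappa$, $\omega$, and the fixed parameters of the lemma at hand. Since $\Delta\le1$, we may assume that $p$ is large and that $K\le c_0p$ for a small constant $c_0$.

The vectors $\theta,\theta_1,\ldots,\theta_K$ are independent $N(0,I/p)$ and independent of everything else. We take $P$ to be the projection onto the span of $\theta_1,\ldots,\theta_K$. The symbol $E$ denotes expectation with these vectors fixed, and $\mathbb E$ averages over them. Both $\Pr$ and the $L^q$ norm $\|\cdot\|_q$ refer to the joint law.

Besides Gaussian concentration, we use the following facts.

* **(F1)** A density $e^{-W}$ on an affine subspace, with $W(v)-|v|^2/2$ convex, has Poincaré constant at most 1. Poincaré constants are subadditive for independent sums. Under constant $\kappa$, a 1-Lipschitz $F$ satisfies $\|F-EF\|_q\le C_q\sqrt\kappa$ (Bakry, Gentil, and Ledoux 2014, chap. 4).
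* **(F2)** Linear images of log-concave vectors are log-concave. A standardized log-concave density on $\mathbf R^d$ is bounded by $C_d$, and for $d=1$ it is bounded by $Ce^{-c|v|}$ (Lovász and Vempala 2007).
* **(F3)** For polynomials of fixed degree in Gaussian variables, every $L^q$ norm is at most a constant times the $L^2$ norm (Janson 1997, chap. 5).
* **(F4)** On a half-line, $\sup|F^{(j)}|\le C_n(\sup|F|)^{1-j/n}(\sup|F^{(n)}|)^{j/n}$ for $0<j<n$ (Schoenberg and Cavaretta 1970).
* **(F5)** A sum of $K$ martingale differences, each of $L^q$ norm at most $b$ with $q\ge2$, has $L^q$ norm at most $C_qb\sqrt K$ (Burkholder 1973).
* **(F6)** For fixed $d_1\times d_2$ matrices $Z_i$ and independent standard normal $g_i$,
$$\Pr\Big\{\Big\|\sum g_iZ_i\Big\|\ge\lambda\Big\}\le(d_1+d_2)e^{-\lambda^2/2\sigma^2},\qquad\sigma^2=\max\Big(\Big\|\sum Z_iZ_i'\Big\|,\Big\|\sum Z_i'Z_i\Big\|\Big).$$
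For independent $p\times p$ matrices with $0\preceq S_k\preceq bI$, the mean of $\|\sum S_k\|$ is at most $2\|\sum\mathbb ES_k\|+b\log p$ (Tropp 2015, Theorems 4.1.1 and 5.1.1).

**A.2. Conditioning on one random index.** Let $X$ be a centered log-concave vector in $\mathbf R^p$, possibly carried by a subspace. Assume that its Poincaré constant is at most 1, so that its covariance $\Sigma$ satisfies $\Sigma\preceq I$. Assume also that $\operatorname{tr}\Sigma\ge\gamma p$ for a fixed $\gamma>0$. Put

$$T=\theta'X,\qquad s^2=\theta'\Sigma\theta,\qquad\mathcal G=\{s^2\ge\gamma/2,\ |\theta|\le2\}.$$

Gaussian concentration gives $\Pr(\mathcal G^c)\lesssim e^{-cp}$.

*Lemma A.1.* There are a function $\psi$ of $(\theta,T)$, vanishing off $\mathcal G$, and a linear functional $\ell$ with $|\ell(h)|\le\operatorname{sd}(h)$, such that the following holds for each fixed integer $q\ge2$ and all large $p$. We have $\|\psi\|_q\lesssim1$, and every centered $h=h(X)$ in $L^{2q}$ satisfies

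$$E(h\mid T)=1_{\mathcal G}\frac{\operatorname{cov}(h,T)}{s^2}\,T+\frac{\ell(h)}{\sqrt p}\,\psi+R_h,\qquad\|R_h\|_q\lesssim\frac{\|h\|_{2q}}p.\tag{A.1}$$

*Proof.* Let $\|h\|_{2q}=1$. The contribution of $\mathcal G^c$ to $\|R_h\|_q$ is exponentially small, so only $\mathcal G$ needs attention.

*Step 1: Fourier decay.* Let $X^*$ be an independent copy of $X$, and fix $n$. At least $\gamma p/2$ eigenvalues of $\Sigma$ exceed $\gamma/2$. Form $m\gtrsim p$ disjoint groups of $2n+1$ corresponding eigenvectors, and let $Y_1,\ldots,Y_m$ be the projections of $X-X^*$ on their spans. By (F2), each $Y_i$ has a bounded density, so $E|Y_i|^{-2n}\lesssim1$. Convexity gives

$$E|X-X^*|^{-2n}\le m^{-n}\cdot\frac1m\sum_iE|Y_i|^{-2n}\lesssim p^{-n}.$$

For any $g\in L^2$, the Cauchy–Schwarz inequality now yields

$$\mathbb E\,|Eg(X)e^{i\tau T}|^2=E\big[g(X)g(X^*)e^{-\tau^2|X-X^*|^2/2p}\big]\lesssim\|g\|_2^2(1+|\tau|)^{-n}.\tag{A.2}$$

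*Step 2: the density of $T$.* Let $\phi$ be the density of $T$ given $\theta$, and let $\hat\phi$ be its characteristic function. Put $N_n=\int(1+|\tau|)^n|\hat\phi(\tau)|\,d\tau$. By (A.2) with a larger exponent, $|\hat\phi|\le1$, and Minkowski's inequality, every fixed moment of $N_n$ is bounded. In particular $\phi$ is almost surely $n$ times continuously differentiable, with $|\phi^{(n)}|\le N_n$.

Since $\phi$ is unimodal, each point $v$ is the endpoint of a half-line on which $\phi\le\phi(v)$. Hence (F4) gives

$$|\phi^{(j)}(v)|\lesssim\phi(v)^{1-j/n}N_n^{j/n}.$$

Put $\psi_j=(-1)^j\phi^{(j)}(T)/\phi(T)$. On $\mathcal G$ we have $\gamma/2\le s^2\le4$, so (F2) gives $\int\phi^{1/2}\lesssim1$. Taking $n=2jq'$ shows that $E|\psi_j|^{q'}\lesssim N_n^{1/2}$ on $\mathcal G$. Thus

$$\|1_{\mathcal G}\psi_j\|_{q'}\lesssim1\quad\text{for all fixed }j,q'.\tag{A.3}$$

*Step 3: a Stein expansion.* Consider smooth functions $F$ whose derivatives of each positive order are bounded. By the Poincaré inequality, the functional $\nabla F\mapsto\operatorname{cov}(h,F)$ has norm at most $\operatorname{sd}(h)$ in $L^2$. The Riesz theorem gives a vector field $Dh$, linear in $h$, with

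$$\operatorname{cov}(h,F)=E(Dh)'\nabla F,\qquad\|Dh\|_2\le\operatorname{sd}(h).$$

Linear $F$ show that $EDh=\operatorname{cov}(X,h)$. Applying $D$ repeatedly to coordinates gives tensors with $\|D^jh\|_2\le\operatorname{sd}(h)$ and

$$E[hF]=\sum_{j=1}^{l-1}\langle ED^jh,E\nabla^jF\rangle+E\langle D^lh,\nabla^lF\rangle.\tag{A.4}$$

For a fixed tensor $B$ of order $j$,

$$\mathbb E\langle B,\theta^{\otimes j}\rangle^2\lesssim p^{-\lceil j/2\rceil}|B|^2.\tag{A.5}$$

Indeed, each term of Wick's formula is $p^{-j}$ times an inner product of two tensors. Each of these is obtained from $B$ by at most $\lfloor j/2\rfloor$ contractions, and a contraction multiplies the norm by at most $\sqrt p$.

Put $\alpha_j=\langle ED^jh,\theta^{\otimes j}\rangle$ and $\ell(h)=p^{-1/2}\operatorname{tr}ED^2h$. Then $\alpha_1=\operatorname{cov}(h,T)$, while $\alpha_2$ has mean $p^{-1/2}\ell(h)$ and variance at most $2/p^2$. By (A.5) and (F3), for every fixed $q'$,

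$$\|\alpha_1\|_{q'}\lesssim p^{-1/2},\qquad\|\alpha_2-p^{-1/2}\ell(h)\|_{q'}\lesssim p^{-1},\qquad\|\alpha_j\|_{q'}\lesssim p^{-1}\quad(j\ge3).\tag{A.6}$$

Take $l=30q$ and $e=E(h\mid T)-\sum_{j<l}\alpha_j\psi_j$. By (A.4) with $F=e^{i\tau\theta'X}$, the Fourier transform of $e\phi$ is

$$Ehe^{i\tau T}-\sum_{j<l}\alpha_j(i\tau)^j\hat\phi(\tau)=(i\tau)^lE\big[\langle D^lh,\theta^{\otimes l}\rangle e^{i\tau T}\big].$$

For $|\tau|\le p^{1/8}$, use the right side, whose mean square is $\lesssim\tau^{2l}p^{-l/2}$ by (A.5). For $|\tau|>p^{1/8}$, use the left side, whose mean square is bounded by any fixed negative power of $|\tau|$, by (A.2) and (A.6). Plancherel's theorem gives

$$\mathbb E\int(e\phi)^2\lesssim p^{1/8-l/4}\le p^{-l/5}.$$

Hölder's inequality gives $\int|e|^{2/3}\phi\le(\int(e\phi)^2)^{1/3}(\int\phi^{1/2})^{2/3}$, so $\|1_{\mathcal G}e\|_{2/3}\lesssim p^{-l/10}$. Also $\|1_{\mathcal G}e\|_{2q}\lesssim1$, by (A.3) and (A.6). Interpolating between these two bounds, with weight $1/(3q-1)$ on the first, yields $\|1_{\mathcal G}e\|_q\lesssim p^{-1}$.

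With $\psi=1_{\mathcal G}\psi_2$, we have proved that on $\mathcal G$

$$E(h\mid T)=\alpha_1\psi_1+p^{-1/2}\ell(h)\psi+R_h^0,\qquad\|1_{\mathcal G}R_h^0\|_q\lesssim p^{-1}.\tag{A.7}$$

*Step 4: the linear term.* Apply (A.7), with $2q$ in place of $q$, to the coordinates of $X$. Their moments are bounded by (F1), and the vector $\ell(X)$ has length at most 1. Hence $E(X\mid T)=\Sigma\theta\psi_1+b$, where $\|1_{\mathcal G}b\|_{2q}\lesssim p^{-1/2}$. Multiplying by $\theta'$ gives $T=s^2\psi_1+\theta'b$. Replacing $\psi_1$ by $T/s^2$ in (A.7) therefore changes the remainder by $\alpha_1\theta'b/s^2$. On $\mathcal G$ this has $L^q$ norm $\lesssim p^{-1}$. The proof is complete.

*Lemma A.2.* In the same setting, for centered $h$,

$$\|\operatorname{cov}(X,h\mid T)-\operatorname{cov}(X,h)\|_q\lesssim p^{-1/2}\|h\|_{4q},\tag{A.8}$$

$$\|\operatorname{tr}\operatorname{cov}(X\mid T)-\operatorname{tr}\Sigma\|_q\lesssim1,\qquad\|1_{\mathcal G}\{E(X\mid T)-\Sigma\theta T/s^2\}\|_q\lesssim p^{-1/2}.\tag{A.9}$$

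*Proof.* Apply (A.1) to the centered coordinates of a vector $W=W(X)$. Since $|\ell(W)|^2\le\|\operatorname{cov}W\|$,

$$\|E(W\mid T)-EW\|_q^2\lesssim\frac{|\operatorname{cov}(W,X)|^2}p+\frac{\|\operatorname{cov}W\|}p+\frac1{p^2}\sum_i\|W_i\|_{2q}^2.$$

The first term on the right is absent when the linear part is subtracted. The choices $W=h$ and $W=X$ give $\|E(h\mid T)\|_q\lesssim p^{-1/2}\|h\|_{2q}$, the bound $\|E(X\mid T)\|_q\lesssim1$, and the second part of (A.9).

Next take $W=hX$. The Poincaré inequality gives $\operatorname{var}(X'BX)\le4|B|^2$, so $|\operatorname{cov}(W,X)|=|E(hXX')|\le2\|h\|_2$. By (F1), $\|v'W\|_{2q}\lesssim\|h\|_{4q}$ for unit vectors $v$. Hence $\|E(hX\mid T)-E(hX)\|_q\lesssim p^{-1/2}\|h\|_{4q}$. Subtracting $E(h\mid T)E(X\mid T)$ gives (A.8).

Finally, $h=|X|^2-\operatorname{tr}\Sigma$ has $\|h\|_{2q}\lesssim\sqrt p$, by (F1) applied to $|X|$. The difference of traces in (A.9) equals $E(h\mid T)-|E(X\mid T)|^2$, which proves the remaining bound.

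**A.3. A covering lemma.**

*Lemma A.3.* Let $(\mathcal H_k)$ be a filtration such that $\theta_k$ is $\mathcal H_k$-measurable and independent of $\mathcal H_{k-1}$. Let $B_k(u,v)\ge0$ be an $\mathcal H_{k-1}$-measurable function on $\mathbf R^n\times\mathbf R^p$ that is a quadratic form in each argument. Suppose that its trace in $v$ is at most $a|u|^2$. Then, for $\lambda>0$,

$$\Pr\Big\{\sup_{|u|=1}\sum_{k\le K}B_k(u,\theta_k)>8a(K+3n+\lambda)/p\Big\}\le e^{-\lambda}.$$

*Proof.* For a fixed unit $u$, the conditional mean of $\exp\{pB_k(u,\theta_k)/4a\}$ is at most $\sqrt2$. So the sum exceeds $4a(K+3n+\lambda)/p$ with probability at most $e^{-3n-\lambda}$. The sphere has a $1/4$-net with at most $9^n$ points, and the supremum is at most twice the maximum over the net.

**A.4. Adding a noisy copy and cancelling it.** Put $t=1+\omega$ and $w=z+t^{-1/2}\xi$, where $\xi$ is standard normal and independent of $z$. By Condition 3.1, the law of $z$ given $w$ has the form described in (F1). So does the law of $z$ given $w$ and any linear functions of $z$. Put

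$$\rho=\frac{\kappa t}{1+\kappa t},\qquad\gamma=\frac{1-\rho}2,\qquad L=\sum_{j\ge0}\min(t^j,\sqrt p\,\rho^j).$$

*Lemma A.4.* There is a centered $\mathbf R^p$-valued function $H=H(z)$ with the following properties.

(a) $\|u'H\|_q\lesssim|u|$ for each fixed $q$.

(b) $E\operatorname{cov}(H,g\mid w)=E(zg)$ for every $g=g(z)$ in $L^2$.

(c) $C_0=\operatorname{cov}(H,z\mid w)$ has mean $I$, and $\operatorname{var}\langle B,C_0\rangle\lesssim L^2|B|^2$ for every matrix $B$.

Moreover, $\Pr\{\operatorname{tr}\operatorname{cov}(z\mid w)<3\gamma p/2\}\lesssim p^{-4}$.

*Proof.* For bounded $g(w)$, put $G(z)=E(g\mid z)$. Then $\nabla G=\sqrt t\,E(g\xi\mid z)$, so $|\nabla G|^2\le t\operatorname{var}(g\mid z)$. The Poincaré inequality gives $\operatorname{var}G\le\kappa t(\operatorname{var}g-\operatorname{var}G)$, that is, $\operatorname{var}G\le\rho\operatorname{var}g$. By duality, $\operatorname{var}E(h\mid w)\le\rho\operatorname{var}h$ for every $h(z)$ in $L^2$. Thus the operator

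$$\mathcal Kh=E[E(h\mid w)\mid z]$$

has norm at most $\rho$ on centered functions in $L^2$. It is also a contraction on every $L^q$.

Put $H_j=\mathcal K^jz$ and $H=\sum_{j\ge0}H_j$. For unit $u$ we have $\|u'H_j\|_2\le\rho^j$ and $\|u'H_j\|_{2q}\lesssim1$. By interpolation $\|u'H_j\|_q$ decays geometrically, which proves (a). Since $(I-\mathcal K)H=z$, we get $E\operatorname{cov}(H,g\mid w)=E[g(I-\mathcal K)H]=E(zg)$. This is (b), and it gives $EC_0=I$.

For Lipschitz $h$, we have $\nabla_wE(h\mid w)=t\operatorname{cov}(z,h\mid w)$. By (F1), its length is at most $t$ times the Lipschitz constant of $h$. Hence the map $H_j$ is $t^j$-Lipschitz. Let

$$\Phi_j(w)=\langle B,\operatorname{cov}(H_j,z\mid w)\rangle,\qquad F=\{H_j-E(H_j\mid w)\}'B\{z-E(z\mid w)\}.$$

Then $\nabla\Phi_j=t\operatorname{cov}(z,F\mid w)$. The conditional Poincaré inequality gives

$$|\nabla\Phi_j|^2\le t^2\operatorname{var}(F\mid w)\le t^2E(|\nabla_zF|^2\mid w)\le4t^{2j+2}|B|^2.$$

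As $w$ has Poincaré constant at most $\kappa+1$, it follows that $\operatorname{sd}(\Phi_j)\lesssim t^j|B|$. On the other hand, $E|\operatorname{cov}(H_j,z\mid w)|^2\le E|H_j|^2\le p\rho^{2j}$, so $\operatorname{sd}(\Phi_j)\le\sqrt p\,\rho^j|B|$. Summing over $j$ proves (c).

The case $j=0$, $B=I$ shows that $\operatorname{tr}\operatorname{cov}(z\mid w)$ is $2t\sqrt p$-Lipschitz in $w$. Its mean is at least $(1-\rho)p=2\gamma p$. The last assertion follows from (F1) with $q=8$.

**A.5. Proof of Theorem 3.1.** We shall show that

$$\mathbb E\,\Delta(P)\lesssim(K+L^2\log^2p)/p.\tag{A.10}$$

If $\omega=0$, then $t=1$ and $L\lesssim\log p$, which gives (3.2). In general, choose $\alpha\in(0,1)$ with $t^{1-\alpha}\rho^\alpha<1$. Bounding each minimum by a weighted geometric mean gives $L\lesssim p^{\alpha/2}$, and hence (3.1).

*Step 1: the martingale.* Let $E_k$ and $\operatorname{cov}_k$ be conditional on $w,\theta_1'z,\ldots,\theta_k'z$, with the $\theta$'s fixed. Let $\mathcal H_k$ be generated by these variables together with $\theta_1,\ldots,\theta_k$. Put

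$$m_k=E_kz,\qquad\Sigma_k=\operatorname{cov}_k(z),\qquad C_k=\operatorname{cov}_k(H,z).$$

For a unit vector $u$, put

$$h=u'H,\qquad d_k=E_kh-E_{k-1}h,\qquad J=\sum_{k\le K}E_{k-1}d_k^2.$$

If $g=E(u'z\mid Pz)$, Lemma A.4(b) gives $Eg^2=E[g(E_Kh-E_0h)]\le(Eg^2)^{1/2}(EJ)^{1/2}$. Therefore

$$\Delta(P)\le\sup_{|u|=1,\;Pu=0}EJ.\tag{A.11}$$

Let $\chi_k$ be the indicator of $\operatorname{tr}\Sigma_{k-1}\ge\gamma p$. When $\chi_k=1$, Lemmas A.1 and A.2 apply conditionally on $\mathcal H_{k-1}$, with $X=z-m_{k-1}$ and $\theta=\theta_k$. Write $T_k,s_k,\mathcal G_k$ for the corresponding objects, and put

$$a_k=u'C_{k-1}\theta_k,\qquad v_k=1_{\mathcal G_k}\Sigma_{k-1}\theta_k/s_k^2,\qquad M_k=\chi_k(C_k-E_{k-1}C_k).$$

When $\chi_k=1$ and $\mathcal G_k$ holds, define the regression residuals

$$r_k=d_k-a_kT_k/s_k^2,\qquad\bar r_k=m_k-m_{k-1}-v_kT_k.$$

Otherwise set them to zero. Both are conditionally uncorrelated with $T_k$. Put $\delta_k=E_{k-1}(r_k\bar r_k)$. When $\chi_k=1$ and $\mathcal G_k$ holds, orthogonality and the law of total covariance give

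$$E_{k-1}d_k^2=a_k^2/s_k^2+E_{k-1}r_k^2,\qquad C_k'u=C_{k-1}'u+M_k'u-a_kv_k-\delta_k.\tag{A.12}$$

*Step 2: a good event.* Put $\Theta=(\theta_1,\ldots,\theta_K)$ and $\Upsilon=(v_1,\ldots,v_K)$. Let $A$ be the $K\times K$ matrix with $A_{kj}=\theta_k'v_j$ for $j<k$ and zeros elsewhere. For a large constant $C_1$, let $\mathcal E$ be the event that

1. $\chi_k=1$ and $\mathcal G_k$ holds for all $k\le K$;
2. $\sum_kE_{k-1}|\bar r_k|^2\le1$;
3. $\|\Theta\|\le C_1$, $\|\Upsilon\|\le C_1$, and $\|A\|\le1/2$.

This event does not involve $u$. We claim that $\Pr(\mathcal E^c)\lesssim p^{-4}$.

Put $Z_k=\chi_k|\operatorname{tr}\Sigma_k-\operatorname{tr}\Sigma_{k-1}|+pE_{k-1}|\bar r_k|^2$. By (A.9), its eighth moment given $\mathcal H_{k-1}$ is bounded by a constant. So $\sum Z_k$ is at most $CK$ plus a martingale of $L^8$ norm $\lesssim\sqrt K$, by (F5). For small $c_0$, we have $\sum Z_k\le\gamma p/2$ outside an event of probability $\lesssim p^{-4}$. If also $\operatorname{tr}\Sigma_0\ge3\gamma p/2$, then property 2 holds, and $\chi_k=1$ for all $k$ by induction. Lemma A.4 and the bound $\Pr(\chi_k=1,\mathcal G_k^c)\lesssim e^{-cp}$ now account for properties 1 and 2.

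Apply Lemma A.3 with $n=p$ to the forms $(u'v)^2$ and $(u'\Sigma_{k-1}v)^2$. This bounds $\|\Theta\|$ and $\|\Upsilon\|$ by $C_1$ outside an event of probability $2e^{-p}$. Next let $\Upsilon_{k-1}=(v_1,\ldots,v_{k-1},0,\ldots,0)$, so that $(Ab)_k=\theta_k'\Upsilon_{k-1}b$ for $b\in\mathbf R^K$. Apply Lemma A.3 with $n=K$ to the forms $(v'\Upsilon_{k-1}b)^2\,1\{\|\Upsilon_{k-1}\|\le C_1\}$. For small $c_0$ this gives $\|A\|\le1/2$ outside a further event of probability $e^{-cp}$. The claim follows.

*Step 3: a pathwise bound.* Define

$$J_1=\sum_k\{u'(C_0-I)\theta_k\}^2,\qquad J_2=\sum_k\Big(\sum_{j<k}u'M_j\theta_k\Big)^2,\qquad J_3=\sum_kE_{k-1}r_k^2.$$

Suppose that $Pu=0$, so that $u'\theta_k=0$ for all $k$. On $\mathcal E$, summing the recursion in (A.12) gives, for $a=(a_1,\ldots,a_K)'$,

$$\{(I+A)a\}_k=u'(C_0-I)\theta_k+\sum_{j<k}u'M_j\theta_k-\sum_{j<k}\theta_k'\delta_j.$$

Property 2 and the Cauchy–Schwarz inequality give $\sum_j|\delta_j|\le J_3^{1/2}$. The last terms therefore form a vector of length at most $\|\Theta\|\sum_j|\delta_j|\le C_1J_3^{1/2}$. Since $\|A\|\le1/2$ and $s_k^2\ge\gamma/2$, the first identity in (A.12) yields

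$$J\lesssim J_1+J_2+J_3\quad\text{on }\mathcal E.$$

Off $\mathcal E$, Lemma A.4(a) gives $E(J1_{\mathcal E^c})\lesssim K(E1_{\mathcal E^c})^{1/2}$, uniformly in $u$. By (A.11),

$$\mathbb E\,\Delta(P)\lesssim K/p^2+\sum_{i=1}^3\mathbb E\sup_{|u|=1}EJ_i.\tag{A.13}$$

*Step 4: the term $J_3$.* Write $\ell^{(k)},\psi^{(k)},R^{(k)}$ for the objects of Lemma A.1 at stage $k$, with functions centered conditionally. Then

$$r_k^2\le2\chi_k\{p^{-1}\ell^{(k)}(h)^2(\psi^{(k)})^2+(R_h^{(k)})^2\}.$$

We have $\ell^{(k)}(h)^2\le E_{k-1}h^2$. So the $E$-mean of the first term is $\lesssim p^{-1}\{E\chi_k(\psi^{(k)})^4\}^{1/2}$ for all $u$, and the $\mathbb E$-mean of this bound is $\lesssim1/p$.

The remainder $R_h^{(k)}$ is linear in $u$. Its square is therefore at most the sum of the squared remainders of the $p$ coordinates of $H$. By (A.1) and Lemma A.4(a), this sum, multiplied by $\chi_k$, has mean $\lesssim p\cdot p^{-2}$. Hence $\mathbb E\sup_uEJ_3\lesssim K/p$.

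*Step 5: the term $J_2$.* Put $\Gamma_j(B)=E(M_jBM_j')$. This linear map depends only on $\theta_1,\ldots,\theta_j$. Let $\bar\Gamma_j$ be its average over $\theta_j$. Applying (A.8) with $q=2$ and $q=4$, and then Lemma A.4(a), we obtain

$$\|\bar\Gamma_j(I)\|\lesssim1/p\quad\text{almost surely},\qquad\mathbb EE|M_j|^4\lesssim1.\tag{A.14}$$

With the $\theta$'s fixed, the $M_j$ are martingale differences. Hence $\sup_uEJ_2$ is the largest eigenvalue of $\sum_{j<k}\Gamma_j(\theta_k\theta_k')$. In the positive semidefinite order, this matrix is at most

$$\sum_{j<k}\bar\Gamma_j(\theta_k\theta_k')+\sum_{j<k}(\Gamma_j-\bar\Gamma_j)(\theta_k\theta_k'-I/p)+\frac Kp\sum_j\Gamma_j(I).\tag{A.15}$$

For the first sum, use Lemma A.3 with $n=p$ and $B_k(u,v)=\sum_{j<k}u'\bar\Gamma_j(vv')u$. By (A.14), the trace bound holds with $a\lesssim K/p$. So the mean norm is $\lesssim K/p$.

The terms of the second sum are orthogonal under $\mathbb E$ in the Frobenius inner product. For two terms with different $k$, integrate first over the $\theta$ with the larger $k$. For two terms with the same $k$, integrate first over the $\theta$ with the larger $j$.

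To bound one term, let $\mu_i'$ be the $i$th row of $M_j$. The $(i,i')$ entry of $\Gamma_j(B)$ is $\langle B,E\mu_i\mu_{i'}'\rangle$. Since $\theta_k'G\theta_k$ has variance at most $2|G|^2/p^2$ for a fixed matrix $G$,

$$\mathbb E|\Gamma_j(\theta_k\theta_k'-I/p)|^2\le\frac2{p^2}\,\mathbb E\sum_{i,i'}E|\mu_i|^2E|\mu_{i'}|^2\le\frac2{p^2}\,\mathbb EE|M_j|^4\lesssim p^{-2}.$$

Centering in $\theta_j$ does not increase this quantity. There are fewer than $K^2$ terms, so the second sum has mean Frobenius norm $\lesssim K/p$.

For the third sum, $u'\sum_j\Gamma_j(I)u=E|\sum_jM_j'u|^2$. On $\mathcal E$, (A.12) gives

$$\sum_jM_j'u=C_K'u-C_0'u+\Upsilon a+\sum_j\delta_j.$$

Here $|C_k'u|^2\le E_kh^2$, $|a|^2\le4J$, and $(\sum|\delta_j|)^2\le J_3\le J$. Since $EJ\le Eh^2\lesssim1$, the event $\mathcal E$ contributes at most a constant, for every $u$. The complement contributes at most $E(|\sum_jM_j|^21_{\mathcal E^c})$. By (A.14), the $\mathbb E$-mean of this is $\lesssim K^2\Pr(\mathcal E^c)^{1/2}\lesssim1$.

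Thus all three parts of (A.15) have mean norm $\lesssim K/p$, and $\mathbb E\sup_uEJ_2\lesssim K/p$.

*Step 6: the term $J_1$.* Expand $C_0-I=\sum_{\nu\le N}\varphi_\nu(w)B_\nu$, where the $\varphi_\nu$ are orthonormal in $L^2$, the $B_\nu$ are fixed matrices, and $N\le p^2$. Put $Z(v)=(B_1v,\ldots,B_Nv)$ and $S_k=Z(\theta_k)Z(\theta_k)'$. Then $\sup_uEJ_1=\|\sum_kS_k\|$, and the $S_k$ are independent.

Write $Z(v)=\sum_iv_iZ_i$. By Lemma A.4(a),

$$\sum_iZ_iZ_i'=E(C_0-I)(C_0-I)'\preceq CI,$$

so $\mathbb ES_k\preceq CI/p$. The matrix $\sum_iZ_i'Z_i$ is the Gram matrix of the $B_\nu$. Its norm is $\sup_{|B|=1}\operatorname{var}\langle B,C_0\rangle\lesssim L^2$, by Lemma A.4(c).

By (F6), $\Pr(\|S_k\|>b)\le p^{-2}$ for $b=C_2L^2(\log p)/p$ and a large constant $C_2$. Also $\mathbb E(\operatorname{tr}S_k)^2\lesssim1$, by (F3). The terms with $\|S_k\|>b$ therefore contribute $\lesssim K/p$ in mean. Applying the second part of (F6) to $S_k1\{\|S_k\|\le b\}$ gives

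$$\mathbb E\sup_uEJ_1\lesssim(K+L^2\log^2p)/p.$$

Substituting Steps 4–6 into (A.13) proves (A.10), and with it Theorem 3.1.

**A.6. Proof of Theorem 4.1.** A centered standard exponential variable has third cumulant 2 and fourth cumulant 6. For symmetric $B$ it follows that

$$\operatorname{cov}(z,z'Bz)=2\operatorname{diag}(B),\qquad\operatorname{var}(z'Bz)=2|B|^2+6\sum_iB_{ii}^2\le8|B|^2.\tag{A.16}$$

Take $B=P$ and $d=\operatorname{diag}(P)$. Since $\operatorname{cov}[E(z\mid y)]\succeq\operatorname{cov}(z,y)\operatorname{cov}(z,y)'/\operatorname{var}y$,

$$\|Q\operatorname{cov}[E(z\mid y)]Q\|\ge|Qd|^2/(2K).$$

Conjugating $P$ by a diagonal matrix of signs preserves both its law and $d$. Averaging over the signs gives $\mathbb E\,d'Pd=\mathbb E\sum_id_i^3$. Each $d_i$ has the beta distribution with parameters $K/2$ and $(p-K)/2$. Hence

$$\mathbb E|Qd|^2=p\,\mathbb E[d_1^2(1-d_1)]=\frac{K(K+2)(p-K)}{(p+2)(p+4)}.\tag{A.17}$$

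This proves the second inequality of the theorem. The first is Proposition 2.1(a).

**A.7. Proof of Remark 4.1.** Let $B_\nu$ run through an orthonormal basis of the symmetric matrices with $B=PBP$. By (A.16), the variables $z'B_\nu z$ have covariance matrix at most $8I$. Also $\sum_\nu(B_\nu)_{ii}(B_\nu)_{jj}=P_{ij}^2$. Bessel's inequality gives

$$E|E(Qz\mid Pz)|^2\ge\frac12\sum_\nu|Q\operatorname{diag}(B_\nu)|^2=\frac12\Big(\sum_iP_{ii}^2-\sum_{i,j}P_{ij}^3\Big).$$

The off-diagonal cubes have mean zero by the same sign symmetry. The mean of the right side is therefore half of (A.17).
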